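# The exact worst-case exponent for stopping genetic algorithms with arbitrary cardinality alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many generations a simple genetic algorithm needs, in the worst case over fitness functions, to see an optimal string with a prescribed probability. Let the alphabet have cardinality $K$, the strings length $\gamma$ and the population size $n$. For a fixed mutation rate $\mu$ and any subexponential $n$, the answer is $\rho^{-(1+o(1))\gamma}$, where

$$\rho=\left[\frac1K(1-\mu)^{1/n}+\frac{K-1}{K}\left(\frac{\mu}{K-1}\right)^{1/n}\right]^n .$$

We also find the exact exponent for seeing all populations. Unless the algorithm is pure random search, these results improve the bounds of Aytug, Bhattacharrya and Koehler and of Greenhalgh and Marshall by exponential factors. For fixed $n$ and $\mu<(K-1)/K$ we determine the time to see an optimum up to a polynomial factor. We also treat vanishing mutation rates and compare binary with higher cardinality codings.

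*Keywords:* Genetic algorithm; Stopping criteria; Worst-case run time; Power mean

## 1. Introduction

A genetic algorithm (GA) repeatedly replaces a population of strings by children produced through selection, crossover and mutation. It cannot usually recognize an optimal string, so it needs a stopping criterion. A criterion that assumes nothing about the fitness function must give a number of generations after which an optimum has been seen, with a chosen confidence, on every problem.

Such criteria have been derived from the Markov chain model of Nix and Vose (1992). Aytug and Koehler (1996) bounded the time to see any given population of a binary GA. Aytug, Bhattacharrya and Koehler (1996) extended the bound to alphabets whose cardinality is a power of 2. Greenhalgh and Marshall (2000) and Aytug and Koehler (2000) obtained much smaller bounds by waiting for a string instead of a population. Greenhalgh and Marshall allowed any cardinality, and showed that their bound can be asymptotically optimal as the population size grows. Pendharkar and Koehler (2007) studied the different question of approach to the steady state. To our knowledge, the bound of Greenhalgh and Marshall is the best one known that holds for every fitness function.

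These hitting time bounds assume that the GA is always in its least favorable state. Selection cannot keep it there, because it must choose among a limited number of children, all of which are exposed to mutation. In this paper we quantify this effect. We derive explicit stopping criteria and show that their exponents cannot be improved. The smallest digit mutation probability, which governs the earlier bounds, is replaced by a power mean of the digit mutation probabilities.

Three ideas come from other work.

- Bounding the probability of success over a block of generations is the method of Doerr (2021), who traces it to Droste, Jansen and Wegener. His exponential bounds concern restricted classes of fitness functions.
- Our union bound over pedigrees is related to the family trees of Witt (2006) and the complete trees of Antipov and Doerr (2021).
- Georgakopoulos et al. (2022) used power means to study a random walk whose controller chooses between two random steps. Our inequality (12) is the many-choice form of their estimate for a minimizing controller. The stopping criteria need an estimate in the opposite direction, which must also hold under crossover.

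Section 2 describes the model and the earlier bounds. Section 3 contains the new bounds, their tightness and the comparison of codings. Section 4 summarizes the results.

## 2. Notation

Let

- $K\ge2$ be the alphabet size, which may be any integer,
- $\gamma\ge 2$ be the string length and $\Omega=\mathbb Z_K^\gamma$ the set of strings,
- $n$ be the population size and $\mathcal P_t$ the population in generation $t$,
- $\mu\in(0,1)$ be the mutation rate, $p=\mu/(K-1)$ and $q=1-\mu$,
- $\lambda=q-p=1-Kp$, so that $|\lambda|<1$, and $\lambda>0$ exactly when $\mu<(K-1)/K$,
- $\Delta=|\ln(q/p)|$ and $G=q^{1/K}p^{(K-1)/K}$,
- $P(y,z)$ be the probability that mutation turns string $y$ into string $z$,
- $Pg(y)=\sum_zP(y,z)g(z)$ and $\underline g(\mathcal P)=\min_{y\in\mathcal P}g(y)$, for a function $g$ on $\Omega$,
- $\psi(v)=[2\pi e(1+v)]^{-(n-1)/2}$ for $v\ge0$, and
- $\delta\in(0,1)$ be the confidence level.

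### 2.1. Preliminaries

Given $\mathcal P_t$, the $n$ members of $\mathcal P_{t+1}$ are produced independently as follows.

1. Two parents are drawn from $\mathcal P_t$ with replacement, with probabilities proportional to a fitness function $f>0$.
2. A mask $B\subseteq\{1,\dots,\gamma\}$ is drawn independently, from a fixed law under which each set is as likely as its complement. A string $X$ takes the digits in $B$ from the first parent and the others from the second.
3. Independently, each digit of $X$ is kept with probability $q$ and changed to each other value with probability $p$. The result is the child $Y$.

Single point crossover at any rate, with one of the two offspring kept at random, gives the model of Aytug, Bhattacharrya and Koehler (1996). Multipoint and uniform crossover are also covered. Our upper bounds use only that the $n$ parent pairs are independent and identically distributed given the past. They therefore hold for tournament and ranking selection as well.

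A *target* of size $r$, where $1\le r\le n$, is a multiset $A=\{z_1,\dots,z_r\}$ of strings. It is *seen* in generation $t$ if $A\subseteq\mathcal P_t$, counting multiplicities. Let $t_r(\delta)$ be the least $t$ such that, for every fitness function, initial population and target of size $r$, the target is seen by generation $t$ with probability at least $\delta$.

The fitness of a string has no influence before that string first appears, so any single target string can be made the unique optimum. Hence $t_1(\delta)$ is exactly the worst-case time to see an optimum. At the other extreme, $t_n(\delta)$ is the worst-case time to see a prescribed population. We write $t_{\rm all}(\delta)$ for the corresponding time to see every population in one run.

The main theorem of Aytug, Bhattacharrya and Koehler (1996, Theorem 3.2) gives, for $K$ a power of 2,

$$t_n(\delta)\le\left\lceil\frac{\ln(1-\delta)}{\ln\left(1-\min\{p,q\}^{n\gamma}\right)}\right\rceil. \tag{1}$$

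The bound of Greenhalgh and Marshall (2000) is

$$t_1(\delta)\le\left\lceil\frac{\ln(1-\delta)}{n\ln\left(1-\min\{p^\gamma,\;pq^{\gamma-1}\}\right)}\right\rceil. \tag{2}$$

To state our results, write $r=\sum_{d\in\mathbb Z_K}r_d$ with each $r_d$ equal to $\lfloor r/K\rfloor$ or $\lceil r/K\rceil$. Define

$$\rho_r(\ell)=\left[\frac1K\sum_{d\in\mathbb Z_K}\left(q^{r_d}p^{r-r_d}\right)^{1/\ell}\right]^\ell,\qquad \rho_r=\rho_r(n). \tag{3}$$

Thus $\rho_1$ is the number $\rho$ of the abstract.

We use three standard facts. The first is in Cover and Thomas (2006, Chapter 8), and the others are in Boucheron et al. (2013, Chapter 2).

- *Entropy bound.* A density $w$ with variance $v$ satisfies $-\int w\ln w\le\frac12\ln(2\pi ev)$.
- *Hoeffding's lemma.* If $W$ lies in an interval of length $b$, then $\mathrm Ee^{s(W-\mathrm EW)}\le e^{s^2b^2/8}$ for all real $s$.
- *Maximal inequality.* If $\mathrm Ee^{sW_i}\le e^{s^2v/2}$ for all $s>0$ and $1\le i\le N$, then $\mathrm E\max_iW_i\le\sqrt{2v\ln N}$. The $W_i$ need not be independent.

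For uniformly random $d$, the variable $\ln(q^{r_d}p^{r-r_d})$ has mean $r\ln G$ and lies in an interval of length $\Delta$. Jensen's inequality and Hoeffding's lemma give

$$G^r\le\rho_r(\ell)\le G^re^{\Delta^2/(8\ell)}. \tag{4}$$

## 3. Derivation of the bounds

We first bound from below the probability of seeing a target at the end of a block of generations (Theorem 3.1). Lemma 3.1 handles crossover, and Lemma 3.2 limits the harm that selection can do. Theorem 3.2 supplies hard fitness functions. Combining the two theorems gives the main result, Theorem 3.3. Theorem 3.4 refines it for a single optimum, and Theorem 3.5 applies it to the choice of coding.

**Theorem 3.1.** *Let $A$ be a target of size $r$ and $L\ge0$ an integer. For every fitness function and initial population, $\Pr\{A\subseteq\mathcal P_{L+1}\}\ge\varepsilon$, where $\varepsilon$ is any of the following.*

(a) *With $\kappa=e^{r\Delta/n}-1$,*

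$$\varepsilon=\rho_r^\gamma\,e^{-n\gamma\kappa|\lambda|^L}\prod_{k=0}^{L-1}\psi\!\left(\gamma^2\kappa^2\lambda^{2k}/4\right).$$

(b)

$$\varepsilon=G^{r\gamma}\exp\left(-r\Delta\left[\gamma|\lambda|^L+\sqrt{2^L\gamma\ln n}\right]\right).$$

(c) *If $r=1$ and $\lambda>0$,*

$$\varepsilon=b_L^{n\gamma}\prod_{k=0}^{L-1}\left[2^{-n}\psi\!\left(\gamma\mu\theta_k^2e^{\theta_k}\right)\right],$$

*where $m=\rho_1^{1/n}$, $a_k=m+\lambda^k(q^{1/n}-m)$, $b_k=m+\lambda^k(p^{1/n}-m)$ and $\theta_k=\ln(a_k/b_k)$.*

**Proof.** We begin with two lemmas. Call a function on $\Omega$ *additive* if it has the form $\varphi(y)=\sum_j\varphi_j(y_j)$.

**Lemma 3.1.** *Let $\varphi$ be additive, and let $X$ be produced from $\mathcal P$ by selection and crossover. Then*

$$\mathrm E\varphi(X)\ge\underline\varphi(\mathcal P)\qquad\text{and}\qquad\Pr\{\varphi(X)\ge\underline\varphi(\mathcal P)\}\ge\tfrac12 .$$

**Proof.** Fix the parents $y,y'$, and let $X_B$ be the result of mask $B$. Then

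$$\varphi(X_B)+\varphi(X_{B^c})=\varphi(y)+\varphi(y')\ge2\underline\varphi(\mathcal P).$$

Both claims follow because $B$ and $B^c$ are equally likely. □

**Lemma 3.2.** *Let $Z_1,\dots,Z_n$ be independent copies of a positive variable $Z$ with finitely many values. Let $U$ have the tilted law $\Pr\{U=\ln z\}=z\Pr\{Z=z\}/\mathrm EZ$. Let $w$ be the density of $U-W$, where $W$ is an independent exponential variable of mean 1. Then*

$$\mathrm E\min_iZ_i^n=n(\mathrm EZ)^n\int w(u)^n\,du\;\ge\;\psi(\operatorname{Var}U)\,(\mathrm EZ)^n. \tag{5}$$

**Proof.** We have

$$w(u)=\sum_{z:\ \ln z>u}\Pr\{U=\ln z\}\,e^{-(\ln z-u)}=\frac{e^u\Pr\{Z>e^u\}}{\mathrm EZ}. \tag{6}$$

Also $\mathrm E\min_iZ_i^n=\int ne^{nu}\Pr\{Z>e^u\}^n\,du$. This proves the equality. By Jensen's inequality,

$$\int w^n\ge\exp\left((n-1)\int w\ln w\right).$$

The density $w$ has variance $1+\operatorname{Var}U$, so the entropy bound and $n\ge 1$ finish the proof. □

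We return to the theorem. Put

$$h(y)=\prod_{i=1}^rP(y,z_i),\qquad g_0=h^{1/n},\qquad g_k=P^kg_0.$$

Let $r_{j,d}$ be the number of members of $A$ whose $j$-th digit is $d$. Set $u_{0,j}(d)=(q^{r_{j,d}}p^{r-r_{j,d}})^{1/n}$, and let $m_j$ be its average over $d$. Mutation of one digit maps a function $u$ with average $\bar u$ to $\lambda u+(1-\lambda)\bar u$. Therefore

$$g_k(y)=\prod_{j=1}^\gamma u_{k,j}(y_j),\qquad u_{k,j}=m_j+\lambda^k(u_{0,j}-m_j). \tag{7}$$

In particular, $\ln h$ and all the $\ln g_k$ are additive.

The function $s\mapsto(q/p)^{s/n}$ is convex. Hence $m_j$ is smallest when the counts $r_{j,d}$ differ by at most one, and so $m_j^n\ge\rho_r$.

Each value of $u_{k,j}$ is a weighted average of values of $u_{0,j}$, so $\min u_{k,j}\ge\min u_{0,j}$. With (7) this gives

$$\ln\frac{\max u_{k,j}}{\min u_{k,j}}\le|\lambda|^k\,\frac{\max u_{0,j}-\min u_{0,j}}{\min u_{0,j}}\le\kappa|\lambda|^k. \tag{8}$$

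Now condition on $\mathcal P_L$. By Jensen's inequality and Lemma 3.1, the probability that the first $r$ children are $z_1,\dots,z_r$ is

$$\prod_{i=1}^r\mathrm EP(X,z_i)\ge\exp\left(\mathrm E\ln h(X)\right)\ge\underline h(\mathcal P_L).$$

Thus

$$\Pr\{A\subseteq\mathcal P_{L+1}\}\ge\mathrm E\,\underline h(\mathcal P_L)=\mathrm E\left[\underline{g_0}(\mathcal P_L)^n\right]. \tag{9}$$

We estimate the right side in three ways.

*Case (a).* Condition on $\mathcal P_t$ and put $Z=g_k(Y)$ for a child $Y$. Jensen's inequality and Lemma 3.1 give

$$\mathrm EZ=\mathrm Eg_{k+1}(X)\ge\exp\left(\mathrm E\ln g_{k+1}(X)\right)\ge\underline{g_{k+1}}(\mathcal P_t).$$

By (8), $\ln Z$ lies in an interval of length $\gamma\kappa|\lambda|^k$. Hence $\operatorname{Var}U\le\gamma^2\kappa^2\lambda^{2k}/4$, and Lemma 3.2 yields

$$\mathrm E\left[\underline{g_k}(\mathcal P_{t+1})^n\,\middle|\,\mathcal P_t\right]\ge c_k\,\underline{g_{k+1}}(\mathcal P_t)^n \tag{10}$$

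with $c_k=\psi(\gamma^2\kappa^2\lambda^{2k}/4)$. Applying (10) for $k=0,\dots,L-1$, with $t=L-1-k$, shows that (9) is at least

$$\underline{g_L}(\mathcal P_0)^n\prod_{k<L}c_k .$$

Finally, $u_{L,j}$ has average $m_j$, so (8) gives $u_{L,j}\ge m_je^{-\kappa|\lambda|^L}$. Since $m_j^n\ge\rho_r$, this proves (a).

*Case (b).* Number the members of each population from 1 to $n$. Draw in advance the mask $B_{t,i}$ and the mutation vector $\xi_{t,i}\in\mathbb Z_K^\gamma$ of member $i$ of generation $t$. Mutation adds $\xi_{t,i}$ modulo $K$. All masks and all digits of all mutation vectors are independent.

A *pedigree* is a complete ordered binary tree, with root at level $L$ and leaves at level 0, whose nodes carry labels in $\{1,\dots,n\}$. There are at most $n^{2^{L+1}}$ pedigrees. Assign to a leaf labeled $i$ the $i$-th initial string. Assign to a node labeled $i$ at level $t\ge1$ the string obtained by crossing the two strings below it with mask $B_{t,i}$ and adding $\xi_{t,i}$. Let $y_\tau$ be the string at the root of pedigree $\tau$. Whatever selection does, each member of $\mathcal P_L$ equals some $y_\tau$.

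Fix $\tau$ and condition on all masks. Digit $j$ of $y_\tau$ is then a fixed initial digit plus the $j$-th digits of $L$ specified mutation vectors, one from each generation. So the digits of $y_\tau$ are independent, and each is distributed as a fixed digit mutated $L$ times.

Each of the $\gamma$ summands of $\ln h$ has average $r\ln G$ over $\mathbb Z_K$ and lies in an interval of length $r\Delta$. Consequently

$$\mathrm E\ln h(y_\tau)\ge r\gamma\ln G-r\Delta\gamma|\lambda|^L .$$

By Hoeffding's lemma, the maximal inequality applies to the variables $\mathrm E\ln h(y_\tau)-\ln h(y_\tau)$ with $v=\gamma r^2\Delta^2/4$. It gives

$$\mathrm E\min_\tau\ln h(y_\tau)\ge r\gamma\ln G-r\Delta\gamma|\lambda|^L-r\Delta\sqrt{2^L\gamma\ln n}.$$

Averaging over the masks and applying Jensen's inequality to (9) proves (b).

*Case (c).* Let $M(y)$ count the digits in which $y$ agrees with $z_1$. By (7),

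$$g_k(y)=b_k^\gamma e^{\theta_kM(y)},$$

and $\theta_k>0$. Condition on $\mathcal P_t$, let $y$ minimize $M$ on $\mathcal P_t$, and let $Y^\circ$ be a mutant of $y$.

By Lemma 3.1, $M(X)\ge M(y)$ with probability at least $1/2$. Given any such $X$, the count $M(Y)$ stochastically dominates $M(Y^\circ)$, because $q>p$. Hence, for every $s$,

$$\Pr\{g_k(Y)>s\}\ge\tfrac12\Pr\{g_k(Y^\circ)>s\}.$$

The left side of (10) is therefore at least $2^{-n}$ times the left side of (5) for $Z=g_k(Y^\circ)$. Here $\mathrm EZ=g_{k+1}(y)=\underline{g_{k+1}}(\mathcal P_t)$.

Under the tilted law the digits of $Y^\circ$ remain independent. A digit agrees with $z_1$ with probability

$$\frac{qe^{\theta_k}}{qe^{\theta_k}+\mu}\qquad\text{or}\qquad\frac{pe^{\theta_k}}{pe^{\theta_k}+1-p}, \tag{11}$$

according as that digit of $y$ does or does not agree. The first number is at least $1-\mu$, and the second is at most $\mu e^{\theta_k}$. Thus $\operatorname{Var}U\le\gamma\mu\theta_k^2e^{\theta_k}$, and (10) holds with $c_k=2^{-n}\psi(\gamma\mu\theta_k^2e^{\theta_k})$. Iterating as in Case (a) and using $g_L\ge b_L^\gamma$ proves (c). □

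The next theorem goes in the opposite direction. Its proof uses the customary uniformly random initial population.

**Theorem 3.2.** *Let $\delta'=\delta-nK^{-\gamma}$ and $J=\lceil\ln(K\gamma)/(1-|\lambda|)\rceil$. The following hold for every mask law.*

(a) *For all integers $1\le r\le n$ and $1\le\ell\le n$,*

$$t_r(\delta)\ge\delta'\,n^{-r}\,[e^2(J+1)]^{-\ell}\,\rho_r(\ell)^{-\gamma}.$$

(b) *If $\lambda>0$, then $t_1(\delta)\ge\delta'\,n^{-1}\rho_1^{-\gamma}$.*

**Proof.** For independent copies $Z_1,\dots,Z_n$ of a nonnegative variable $Z$ and $\ell\le n$,

$$\mathrm E\min_{i\le n}Z_i^\ell\le\mathrm E[Z_1\cdots Z_\ell]=(\mathrm EZ)^\ell. \tag{12}$$

Given a function $V$ on $\Omega$, rank all strings in increasing order of $V$, breaking ties arbitrarily. Put $f(y)=D^{-\operatorname{rank}(y)}$. As $D\to\infty$, the transition matrix of the GA converges to that of the following chain. Every parent is the first-ranked string $S_t$ of $\mathcal P_t$, crossover has no effect, and $\mathcal P_{t+1}$ consists of $n$ independent mutants of $S_t$.

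The number $t_r(\delta)$ is finite by Theorem 3.1. Its defining inequality holds for every $D$ and every initial population. It therefore holds for the limiting chain started from $n$ independent uniform strings. A union bound over generations, and over the positions of the $r$ target strings in the population, gives

$$\delta\le nK^{-\gamma}+n^r\sum_{0\le t<t_r(\delta)}\mathrm Eh(S_t). \tag{13}$$

It remains to choose $A$ and $V$ so that $\mathrm Eh(S_t)$ is small.

*Case (a).* Let every digit of $z_i$ equal $i$ modulo $K$. The counts $r_{j,d}$ then differ by at most one. Define $g_k$ as before, but starting from $g_0=h^{1/\ell}$. Formula (7) holds with $\ell$ in place of $n$. Every $g_k$ has average

$$\bar g=\prod_jm_j=\rho_r(\ell)^{\gamma/\ell}$$

over $\Omega$. Since $0<u_{0,j}<Km_j$ and $|\lambda|^J\le1/(K\gamma)$, formula (7) gives $g_J\le(1+1/\gamma)^\gamma\bar g\le e\bar g$.

Put $\alpha=1+1/J$ and choose

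$$V=\sum_{k=0}^{J-1}\alpha^kg_k .$$

Then $V\ge g_0$ and

$$PV\le V/\alpha+\alpha^{J-1}g_J\le V/\alpha+e^2\bar g .$$

Let $v_t=(\mathrm E[V(S_t)^\ell])^{1/\ell}$. By (12), $\mathrm E[V(S_{t+1})^\ell\mid S_t]\le(PV(S_t))^\ell$. Minkowski's inequality now gives

$$v_{t+1}\le v_t/\alpha+e^2\bar g .$$

Applying (12) to the initial population gives $v_0\le eJ\bar g$. By induction, $v_t\le e^2(J+1)\bar g$ for all $t$. Therefore

$$\mathrm Eh(S_t)\le v_t^\ell\le[e^2(J+1)]^\ell\rho_r(\ell)^\gamma,$$

and (13) proves (a).

*Case (b).* Return to $g_0=h^{1/n}$, take $r=1$ and choose $V=M$. This is the ordering of the classical trap function. The string $S_t$ now minimizes every $g_k$ on $\mathcal P_t$. By (12),

$$\mathrm E[g_k(S_{t+1})^n\mid S_t]\le g_{k+1}(S_t)^n\qquad\text{and}\qquad \mathrm E[g_k(S_0)^n]\le\rho_1^\gamma .$$

Induction on $t$ yields

$$\mathrm E[g_k(S_t)^n]\le\rho_1^\gamma\qquad\text{for all }k,t\ge0. \tag{14}$$

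Taking $k=0$ and using (13) proves (b). □

We can now give the stopping criterion and show that its exponent is exact.

**Theorem 3.3.** *For any $L\ge0$ and any applicable $\varepsilon$ from Theorem 3.1,*

$$t_r(\delta)\le(L+1)\left\lceil\frac{\ln(1-\delta)}{\ln(1-\varepsilon)}\right\rceil. \tag{15}$$

*Fix $K$, $\mu$ and $\delta$, and let $\gamma\to\infty$ with $\ln n=o(\gamma)$. Then, uniformly over $1\le r\le n$ and over mask laws,*

$$\ln t_r(\delta)=(1+o(1))\,\gamma\ln(1/\rho_r). \tag{16}$$

*In particular, the worst-case times to see an optimum and to see all populations are*

$$t_1(\delta)=\rho_1^{-(1+o(1))\gamma}\qquad\text{and}\qquad t_{\rm all}(\delta)=\rho_n^{-(1+o(1))\gamma}.$$

**Proof.** Whatever happened earlier, a block of $L+1$ generations sees the target with probability at least $\varepsilon$. This proves (15), which implies

$$\ln t_r(\delta)\le\ln(1/\varepsilon)+\ln(L+1)+O(1).$$

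Since $\rho_r\le\max\{p,q\}^r$, it suffices to prove (16) with an additive error $o(r\gamma)$. For the upper bound there are two cases.

*Case 1.* $n\le\sqrt\gamma$.

Use Theorem 3.1(a) with $L=\lceil\ln\gamma/(1-|\lambda|)\rceil$. Here $\gamma|\lambda|^L\le1$ and $\kappa\le e^\Delta$. Hence

$$\ln(1/\varepsilon)\le\gamma\ln(1/\rho_r)+O(n\ln^2\gamma),$$

and the last term is $o(\gamma)$.

*Case 2.* $n>\sqrt\gamma$.

Use Theorem 3.1(b) with $L=\lfloor\frac12\log_2(\gamma/\ln n)\rfloor$. Then $L\to\infty$ and $2^L\ln n=o(\gamma)$, so

$$\ln(1/\varepsilon)=r\gamma\ln(1/G)+o(r\gamma).$$

By (4), $r\gamma\ln(1/G)\le\gamma\ln(1/\rho_r)+O(\sqrt\gamma)$.

For the lower bound, use Theorem 3.2(a) with $\ell=\min\{n,\lceil\sqrt\gamma\rceil\}$. Either $\ell=n$, or (4) gives $\ln\rho_r(\ell)\le\ln\rho_r+\Delta^2/(8\sqrt\gamma)$. Since $\delta'\to\delta$, in both situations

$$\ln t_r(\delta)\ge\gamma\ln(1/\rho_r)-r\ln n-O(\sqrt\gamma\ln\gamma).$$

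This proves (16).

Finally, there are at most $K^{n\gamma}$ populations. A block of $t_n(1/2)$ generations misses any one of them with probability at most $1/2$. A union bound gives

$$t_n(\delta)\le t_{\rm all}(\delta)\le t_n(1/2)\left\lceil\log_2\frac{K^{n\gamma}}{1-\delta}\right\rceil,$$

and the logarithm of the last factor is $o(n\gamma)$. □

Bounds (1) and (2) correspond to the bases $\min\{p,q\}^n$ and $\min\{p,q\}$. By (4), $\rho_r\ge G^r>\min\{p,q\}^r$ whenever $p\ne q$. Thus Theorem 3.3 improves both by exponential factors at every fixed mutation rate except $\mu=(K-1)/K$, where the GA is random search.

For example, take $K=2$ and $\mu=0.01$. Bound (2) grows like $100^\gamma$. The true base is about $3.34$ for $n=2$, about $7.74$ for $n=10$, and below $10.06$ for every subexponential $n$.

For a single optimum we can also find the second term of the expansion, and let the mutation rate depend on $\gamma$.

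**Theorem 3.4.** *Fix $K$ and $\delta$, and suppose $\mu<(K-1)/K$.*

(a) *If $n$ and $\mu$ are fixed, then for every mask law*

$$\ln t_1(\delta)=\gamma\ln\frac1{\rho_1}+\frac{n-1}{8\ln(1/\lambda)}\ln^2\gamma+O(\ln\gamma).$$

(b) *There is a constant $C=C(K,\delta)$ such that, for all $n$, $\gamma$ and such $\mu$,*

$$\frac{\delta'}{n}\,\rho_1^{-\gamma}\le t_1(\delta)\le\rho_1^{-\gamma}\exp\left(\frac{Cn}{\mu}\ln^2(2+\gamma\mu)\right).$$

**Proof.** *Case (a).* Constants here may depend on $K,\delta,n,\mu$. Put $H=\lfloor\ln\gamma/(2\ln(1/\lambda))\rfloor$. Summing an arithmetic progression gives

$$\Sigma:=\sum_{k=0}^{H-1}\ln\left(\lambda^k\sqrt\gamma\right)=\frac{\ln^2\gamma}{8\ln(1/\lambda)}+O(\ln\gamma).$$

For the upper bound, use Theorem 3.1(c) with $L=\lceil\ln\gamma/\ln(1/\lambda)\rceil$. By (8), $\theta_k\le\kappa\lambda^k$. Since $b_L\ge me^{-\theta_L}$, we get $b_L^{n\gamma}\ge\rho_1^\gamma e^{-n\kappa}$. Moreover, $1+\gamma\mu\theta_k^2e^{\theta_k}$ is $O(\gamma\lambda^{2k})$ for $k<H$ and $O(1)$ for $k\ge H$. Hence

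$$\ln(1/\varepsilon)\le\gamma\ln(1/\rho_1)+(n-1)\Sigma+O(\ln\gamma),$$

and (15) gives the upper bound.

For the lower bound, take the chain in Case (b) of Theorem 3.2. Condition on $S_t$ and apply the equality in (5) to $Z=g_k(Y)$, where $Y$ is a mutant of $S_t$. Then $U=\gamma\ln b_k+\theta_kM^*$, where $M^*$ is a sum of $\gamma$ independent Bernoulli variables with parameters (11). Since $0<\theta_k\le\kappa$, these parameters stay in a fixed compact subinterval of $(0,1)$.

For some constant $c>0$ we therefore have $|\mathrm Ee^{\mathrm i\phi M^*}|\le e^{-c\gamma\sin^2(\phi/2)}$. Fourier inversion gives $\max_j\Pr\{M^*=j\}=O(\gamma^{-1/2})$. Also

$$1-e^{-\theta_k}=\frac{a_k-b_k}{a_k}\ge\lambda^k\,\frac{a_0-b_0}{a_0}.$$

The values of $U$ are spaced $\theta_k$ apart, so bounding the sum in (6) by a geometric series gives

$$\sup w\le\frac{\max_j\Pr\{M^*=j\}}{1-e^{-\theta_k}}\le\frac{C_1}{\lambda^k\sqrt\gamma}.$$

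Since $\int w^n\le(\sup w)^{n-1}$, we obtain

$$\mathrm E[g_k(S_{t+1})^n\mid S_t]\le n\left(\frac{C_1}{\lambda^k\sqrt\gamma}\right)^{n-1}g_{k+1}(S_t)^n .$$

Apply this for $k=0,\dots,H-1$, and then use (14) with $k=H$. For every $t\ge H$ the result is

$$\mathrm Eh(S_t)\le\rho_1^\gamma\exp\left(-(n-1)\Sigma+O(\ln\gamma)\right).$$

By (14), the initial population and the terms with $t<H$ contribute at most $nK^{-\gamma}+nH\rho_1^\gamma=o(1)$ to (13). The lower bound follows.

*Case (b).* The left inequality is Theorem 3.2(b). For the right one, use Theorem 3.1(c) with $L=\lceil\mu^{-1}\ln(2+\gamma\mu)\rceil$.

We have $\lambda\le e^{-\mu}$ and $b_k\ge(1-\lambda^k)m$. Thus $\lambda^L\le1/(2+\gamma\mu)$ and

$$\gamma\ln(m/b_L)\le\frac{\gamma}{1+\gamma\mu}\le\frac1\mu .$$

Next, $a_k-b_k\le\lambda^ka_0\le K\lambda^km$. For $k\ge1$, Bernoulli's inequality gives

$$e^{\theta_k}\le1+\frac{K\lambda^k}{1-\lambda^k}\le(1-\lambda^k)^{-K}\le(1-e^{-\mu k})^{-K}.$$

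Also $\theta_0\le\ln(1/p)\le K/\mu$. Therefore

$$\sum_{k\ge0}\theta_k\le\frac K\mu\left(1-\int_0^\infty\ln(1-e^{-s})\,ds\right)=\frac K\mu\left(1+\frac{\pi^2}6\right)\le\frac{3K}\mu .$$

Since $\theta^2\le e^\theta$ for $\theta\ge0$, we have $1+\gamma\mu\theta_k^2e^{\theta_k}\le(1+\gamma\mu)e^{2\theta_k}$. Together these estimates give

$$\ln\frac{\rho_1^\gamma}{\varepsilon}\le\frac{(1+3K)n}{\mu}+nL\left(\ln2+\tfrac12\ln\left[2\pi e(1+\gamma\mu)\right]\right).$$

Substitution in (15) completes the proof. □

Part (b) has two consequences for vanishing mutation rates.

First, fix $n$ and let $\mu\to0$ with $\gamma\mu\to\infty$. Then $\rho_1\to K^{-n}$, and so

$$t_1(\delta)=K^{(n+o(1))\gamma}.$$

In this regime (2) is superexponential in $\gamma$.

Second, let $\mu=c/\gamma$ for a constant $c>0$, and let $\ln n=o(\gamma)$. Then

$$\ln t_1(\delta)=\Theta\left(\gamma\min\{n,\ln\gamma\}\right).$$

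Indeed, $\rho_1\ge K^{-n}$, so part (b) gives the upper bound $O(n\gamma)$, while (2) gives $O(\gamma\ln\gamma)$. For the lower bound, $m\le1-\frac12(1-p^{1/n})$ implies

$$\ln(1/\rho_1)\ge\tfrac n2(1-p^{1/n})\ge\tfrac14\min\{n,\ln(1/p)\}.$$

At rate $1/\gamma$, a binary GA with a bounded population thus sees an optimum of every function within $e^{O(\gamma)}$ generations. By contrast, the elitist (1+1) evolutionary algorithm can need expected time of order $\gamma^\gamma$ (Droste et al., 2002). Our criteria allow the best string to be recorded, but not to be reinserted into the population.

We turn last to the choice of coding. When $K=2^x$, a search space can be coded with $\gamma$ digits and mutation rate $\mu_K$, or with $x\gamma$ bits and mutation rate $\mu_2$. Aytug, Bhattacharrya and Koehler (1996, Theorem 3.3) compared the two versions of bound (1), which break even at $\mu_K=(K-1)\mu_2^x$. We can now compare the worst-case times themselves.

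**Theorem 3.5.** *Fix $n\ge2$, $x\ge2$, $K=2^x$, $\delta$ and the two mutation rates. Put*

$$\Phi_K=(1-\mu_K)^{1/n}+(K-1)^{1-1/n}\mu_K^{1/n},\qquad\Phi_2=(1-\mu_2)^{1/n}+\mu_2^{1/n}.$$

*The worst-case time to see an optimum with the cardinality $K$ coding, divided by that with the binary coding, is*

$$\left(\Phi_2^x/\Phi_K\right)^{n\gamma}e^{o(\gamma)}.$$

*If $\mu_2<1/2$ and $\mu_K=(K-1)\mu_2^x$, this ratio grows exponentially in $\gamma$.*

**Proof.** By Theorem 3.3 the two times are $(K/\Phi_K)^{n\gamma}e^{o(\gamma)}$ and $(2/\Phi_2)^{nx\gamma}e^{o(\gamma)}$. This gives the ratio.

For the last claim put $\eta=\mu_2^x<1/K$. The probability vectors in $\mathbb R^K$ whose entries are all at least $\eta$ form a simplex. Its vertices are the permutations of $(1-(K-1)\eta,\eta,\dots,\eta)$. The strictly concave function $F(v)=\sum_iv_i^{1/n}$ equals $\Phi_K$ at each vertex.

The mutation law of a block of $x$ bits lies in this simplex, and $F$ equals $\Phi_2^x$ there. This law is not a vertex, because $K-1\ge3$ of its entries exceed $\eta$. Hence $\Phi_2^x>\Phi_K$. □

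For instance, with $x=2$ and $\mu_2=0.2$, the two versions of bound (1) are equal at $\mu_K=0.12$. For $n=2$, the true exponents are equal only when $\sqrt{1-\mu_K}+\sqrt{3\mu_K}=1.8$. The smallest solution is $\mu_K\approx0.315$. So in this example the higher cardinality GA needs a larger mutation rate than the binary GA, although the comparison of bounds suggests a smaller one.

## 4. Summary

We have derived explicit stopping criteria that hold for every fitness function, alphabet size and symmetric mask crossover. For fixed mutation rates and subexponential populations their exponents are exact, both for seeing an optimum and for seeing all populations, and they do not depend on crossover. For fixed $n$ and $\mu<(K-1)/K$, the time to see an optimum is determined up to a polynomial factor. The same analysis gives a sharp comparison of binary and higher cardinality codings.

The gains are asymptotic in the string length. For short strings the correction factors in Theorem 3.1 can outweigh them, and the smaller of (2) and (15) should be used. We have not determined the exponent when $n$ is exponential in $\gamma$, or the leading constant of $\ln t_1(\delta)$ when $\mu=c/\gamma$.

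## References

Antipov, D., and Doerr, B. (2021), "A tight runtime analysis for the $(\mu+\lambda)$ EA", *Algorithmica* 83, 1054–1095.

Aytug, H., Bhattacharrya, S., and Koehler, G.J. (1996), "A Markov chain analysis of genetic algorithms with power of 2 cardinality alphabets", *European Journal of Operational Research* 96, 195–201.

Aytug, H., and Koehler, G.J. (1996), "Stopping criteria for finite length genetic algorithms", *INFORMS Journal on Computing* 8, 183–191.

Aytug, H., and Koehler, G.J. (2000), "New stopping criterion for genetic algorithms", *European Journal of Operational Research* 126, 662–674.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

Cover, T.M., and Thomas, J.A. (2006), *Elements of Information Theory*, 2nd ed., Wiley.

Doerr, B. (2021), "Exponential upper bounds for the runtime of randomized search heuristics", *Theoretical Computer Science* 851, 24–38.

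Droste, S., Jansen, T., and Wegener, I. (2002), "On the analysis of the (1+1) evolutionary algorithm", *Theoretical Computer Science* 276, 51–81.

Georgakopoulos, A., Haslegrave, J., Sauerwald, T., and Sylvester, J. (2022), "The power of two choices for random walks", *Combinatorics, Probability and Computing* 31, 73–100.

Greenhalgh, D., and Marshall, S. (2000), "Convergence criteria for genetic algorithms", *SIAM Journal on Computing* 30, 269–282.

Nix, A., and Vose, M.D. (1992), "Modeling genetic algorithms with Markov chains", *Annals of Mathematics and Artificial Intelligence* 5, 79–88.

Pendharkar, P.C., and Koehler, G.J. (2007), "A general steady state distribution based stopping criteria for finite length genetic algorithms", *European Journal of Operational Research* 176, 1436–1451.

Witt, C. (2006), "Runtime analysis of the $(\mu+1)$ EA on simple pseudo-Boolean functions", *Evolutionary Computation* 14, 65–86.
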